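\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\grad}{\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The query cost of tangent differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how accurately one can minimize a black-box risk while remaining private in the Wasserstein-2 distance. Suppose there are $N$ data points in $\R^d$, $e^k$ candidate outputs, a risk that is $R$-Lipschitz in the data, and a privacy bound $C$. With polynomially many risk evaluations, the optimal excess risk is
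\[
\frac RC\,\min\big\{k,\ d^{1/4}\sqrt k,\ \sqrt{Nd}\big\}.
\]
Entropic regularization gives the first term and input perturbation gives the last. The middle term comes from a new algorithm, which adds a sparse Poisson perturbation to the Gibbs energy and satisfies Gaussian differential privacy without any convexity. The lower bound holds even for total variation stability. It is computational: with unlimited evaluations, Gaussian privacy costs only $O(Rk^{2/3}/C)$ in every dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Tangent differential privacy, introduced by Ying \cite{ying}, measures privacy by the derivative of the output distribution with respect to the data distribution. When the data distributions carry the Wasserstein-2 distance, it protects against a small simultaneous displacement of all records. Ying showed that the Gibbs distribution of a Lipschitz risk has this property and asked for alternatives to it. With $e^k$ candidate outputs, Lipschitz constant $R$ and privacy bound $C$, the Gibbs distribution has excess risk of order $Rk/C$. For a model with many parameters, $k$ is about the number of parameters. It is natural to ask whether this price is necessary.

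We answer the question for algorithms that access the risk by evaluating it, with its derivatives, at points of their choice. We use the Gaussian form of tangent privacy, which controls R\'enyi divergences of all orders. Let $\mathcal E_Q$ be the best worst-case excess risk with $N$ data points in $\R^d$ and $Q$ queries, and put $d_Q=\max\{1,d/\log Q\}$. Theorems \ref{thm:upper} and \ref{thm:lower}, together with two classical algorithms, show that for $Q\ge N+24k^{3/2}$,
\begin{equation}\label{eq:main}
\min\big\{k,\ d_Q^{1/4}\sqrt k,\ \sqrt{Nd_Q}\big\}
\ \lesssim\ \frac CR\,\mathcal E_Q\ \lesssim\
\min\big\{k,\ d^{1/4}\sqrt{k\log (4k)},\ \sqrt{Nd}\big\}.
\end{equation}
Here and below, $\lesssim$ hides absolute constants.

Thus the Gibbs distribution can be improved when $d$ is much smaller than $k^2$. For instance, $C=\sqrt N$ is the privacy obtained by adding standard Gaussian noise to every record. At this level and in fixed dimension, the number of records needed for a given accuracy drops from order $k^2$ to order $k\log k$. When $d$ is much larger than $k^2$, beating the Gibbs rate by a large constant factor takes $\exp(\Omega(d/k^2))$ queries. The obstruction is computational, since without a limit on queries the rate $k^{2/3}$ is available in every dimension (Theorem \ref{thm:free}).

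{\bf Related work.} The Gibbs algorithm is the exponential mechanism of \cite{mt}. Privacy relative to a metric is studied in \cite{khp,bsv}, and Gaussian differential privacy is due to \cite{drs}. For arbitrary scores of bounded sensitivity, selection requires error of order $k$, also under approximate privacy \cite{su} and total variation stability \cite{emmz}. For risks that are convex in the output, square-root improvements are known \cite{gll}. To our knowledge, the best published bound in the present setting was $\min\{k,\sqrt{Nd}\}$, from Examples \ref{ex:gibbs} and \ref{ex:input} below.

Our algorithm is a form of objective perturbation \cite{cms}. It uses randomized smoothing \cite{dbw} and the representation of a vector by random signs, familiar from local privacy \cite{djw}. The lower bound hides a random direction, as Kornowski and Shamir \cite{ks} did to show that efficient smoothing must lose a factor $\sqrt d$. We combine their idea with a short version of the selection lower bound of \cite{emmz}. Query lower bounds for privatizing black-box functions in the Hamming distance appear in \cite{lrss}. There the difficulty is that the sensitivity is unknown, whereas here the Lipschitz constant is given.

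{\bf Contents.} Section \ref{sec:def} defines the privacy notions. Section \ref{sec:rm} presents the query model, the algorithm, the lower bound, and the rates with unlimited queries. Section \ref{sec:disc} lists what remains open.

\section{Gaussian tangent privacy}\label{sec:def}

Let $\P_N$ be the set of empirical distributions $p=\frac1N\sum_{i=1}^N\delta_{x_i}$ on $\R^d$, with the Wasserstein-2 distance $\Wass$. Let $W$ be a finite set of at least three outputs, and write $k=\log|W|$. A randomized algorithm is a map $A:\P_N\to\P(W)$.

A tangent vector at $p$ is a list of velocities $v=(v_1,\dots,v_N)$, with $\|v\|^2=\frac1N\sum_i|v_i|^2$. For distinct data points, this is the $\dot H^{-1}(p)$ norm used in \cite{ying}. A dot denotes the derivative at $s=0$ along the path $x_i+sv_i$.

Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. For $0<q\le1/2$,
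\begin{equation}\label{eq:I}
q\le\sqrt{\pi/2}\,I(q),\qquad q\sqrt{\log(1/q)}\le\sqrt2\,I(q).
\end{equation}
The first inequality follows from the concavity of $I$. For the second, write $q=\Phi(-u)$ and $h=I(q)/q\ge u$. Then $\log(1/q)=u^2/2+\log(\sqrt{2\pi}\,h)\le 2h^2$, because $\log x\le x^2/(2e)$.

\begin{defn}
$A$ satisfies \emph{Gaussian tangent privacy} at $p$ with bound $C$ if, for every $S\subset W$ and every tangent vector $v$, the probability $q=(Ap)(S)$ obeys
\begin{equation}\label{eq:tangent}
|\dot q|\le C\,I(q)\,\|v\|.
\end{equation}
It is \emph{$C$-Gaussian private} if, for all $p,p'\in\P_N$ and $S\subset W$,
\begin{equation}\label{eq:gdp}
(Ap')(S)\le\Phi\big(\Phi^{-1}((Ap)(S))+C\,\Wass(p,p')\big).
\end{equation}
\end{defn}

Condition \eqref{eq:tangent} is the definition of \cite{ying} with a sub-Gaussian norm in place of the $L^\infty$ norm. Since $I(q)=I(1-q)$, it suffices to check it when $q\le1/2$. If $A$ is continuously differentiable in the data points and \eqref{eq:tangent} holds at every $p$, then integrating along an optimal matching gives \eqref{eq:gdp}. This is $\mu$-Gaussian differential privacy with $\mu=C\Wass(p,p')$. It bounds the R\'enyi divergence of every order $\alpha>1$ by $\alpha\mu^2/2$ \cite{drs}.

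The lower bound needs much less.

\begin{defn}
$A$ is \emph{$C$-stable} if $|(Ap)(S)-(Ap')(S)|\le1/4$ for all $S\subset W$ whenever $\Wass(p,p')\le1/(2C)$.
\end{defn}

\begin{remark}\label{rem:notions}
(a) A $C$-Gaussian private algorithm is $C$-stable. So is an algorithm that is differentiable, or tangent differentially private, in the sense of \cite{ying} with bound $C$ at every $p$.

(b) Suppose $A$ is $(\eps,\delta)$-differentially private for inputs at distance at most $\Delta$, where $\delta\le\eps\le1/8$. A step of length $\Delta$ changes each probability by at most $2\eps$, so $A$ is $(8\eps/\Delta)$-stable.
\end{remark}

\section{Risk minimization}\label{sec:rm}

A risk $r:W\times\R^d\to[0,\infty)$ is \emph{admissible} if each $r(w,\cdot)$ is $R$-Lipschitz. Nothing is assumed about the dependence on $w$. Write $r(w,p)=\int r(w,x)\,p(dx)$. The \emph{excess risk} is
\[
\E_{w\sim Ap}\,r(w,p)-\min_w r(w,p).
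\]

The algorithm receives $p$ and learns about $r$ through adaptive \emph{queries}. A query at $y\in\R^d$ returns the germs at $y$ of all the functions $r(w,\cdot)$, and hence their values and derivatives. The algorithm \emph{uses $Q$ queries} if the expected number of queries is at most $Q$ on every input. Privacy and accuracy must hold for every admissible $r$.

For $H:W\to\R$, let $G_H$ be the distribution proportional to $e^{-H}$. We write $G_H(f)$ for the mean of $f$ under $G_H$. All our Gibbs-type accuracy bounds come from one standard estimate.

\begin{lemma}\label{lem:acc}
Let $f:W\to\R$ and $\beta>0$. Let $\xi$ be a random function on $W$ with $\E\,\xi(w)=0$ and $\log\E\, e^{-\xi(w)}\le V$ for all $w$. Then
\[
\E\,G_{\beta f+\xi}(f)\le\min f+(k+V)/\beta.
\]
\end{lemma}

\begin{proof}
Let $G=G_{\beta f+\xi}$ and let $w^*$ minimize $f$. Then
\[
\beta G(f)+G(\xi+\log G)=-\log\sum_we^{-\beta f(w)-\xi(w)}\le\beta f(w^*)+\xi(w^*).
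\]
By Jensen's inequality, $-G(\xi+\log G)\le\log\sum_we^{-\xi(w)}$, and the right side has mean at most $k+V$. Add the two inequalities and take expectations.
\end{proof}

\begin{example}\label{ex:gibbs}
The Gibbs algorithm $Ap=G_{\beta r(\cdot,p)}$ uses $N$ queries. Its log-probabilities are $2\beta R$-Lipschitz in $\Wass$ \cite{ying}. By \eqref{eq:I} it is $C$-Gaussian private for $\beta=C/(\sqrt{2\pi}R)$, and its excess risk is then at most $3Rk/C$.

No choice of $\beta$ improves this order. Take $d=R=1$, let one output have risk $\max\{x,0\}$, and let the others have risk $\max\{-x,0\}$. Put all data at $x=-\beta^{-1}\log(|W|-1)$. The first output has probability $1/2$, with derivative of size $\beta/4$ in $x$, so $\beta\lesssim C$. The excess risk is $|x|/2$.
\end{example}

\begin{example}\label{ex:input}
Input perturbation adds Gaussian noise of covariance $(N/C^2)\,\mathrm{Id}$ to each $x_i$ and minimizes the resulting empirical risk. It uses $N$ queries, is $C$-Gaussian private, and has excess risk at most $2R\sqrt{Nd}/C$.
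\end{example}

Replacing the data $x_i$ by $\lambda x_i$ and the risk by $(\lambda/R)\,r(w,\cdot/\lambda)$ shows that the optimal excess risk is proportional to $R/C$. In the upper bounds we may therefore take $R=1$ and let $C$ be any convenient constant.

\subsection{A Poisson perturbation of the Gibbs distribution}

Let $R=1$. For $y,e\in\R^d$, define the \emph{dipole} $a_{y,e}:W\to[-1,1]$ by
\[
a_{y,e}(w)=|\grad_xr(w,y)|\,\sign\ip{e}{\grad_xr(w,y)}.
\]
The gradients exist for almost every $y$. If $e$ is a standard Gaussian vector, then for every $u\in\R^d$,
\begin{equation}\label{eq:sign}
\ip{u}{\grad_xr(w,y)}=\sqrt{\pi/2}\;\E_e\big[\ip ue\,a_{y,e}(w)\big].
\end{equation}

The amplitudes of the dipoles come from the interpolation formula of M.~Riesz \cite{riesz}. It states that every trigonometric polynomial $T$ of degree at most $J$ satisfies
\begin{equation}\label{eq:riesz}
T'(0)=J\sum_{j=1}^{2J}(-1)^{j+1}\mu_j\,T(\theta_j),\qquad
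\theta_j=\frac{(2j-1)\pi}{2J},\quad \mu_j=\frac1{4J^2\sin^2(\theta_j/2)}.
\end{equation}
Taking $T(\theta)=\sin J\theta$ shows that $\sum_j\mu_j=1$. Let $\mu$ be the distribution that puts mass $\mu_j$ at $\frac12\sin\theta_j$. It is symmetric, and
\begin{equation}\label{eq:var}
\int t^2\,\mu(dt)=\frac1{4J^2}\sum_{j=1}^{2J}\cos^2(\theta_j/2)=\frac1{4J}.
\end{equation}

Fix $\beta\ge1$ and set
\[
J=\lceil2\log_2\beta\rceil+1,\qquad\sigma=J\beta,\qquad N_0=12\beta^2\sigma\sqrt d .
\]
Note that $N_0\ge\sigma^2$ and $\beta J2^{-J}\le J2^{-(J+1)/2}\le3/4$. The algorithm has three steps.

\begin{enumerate}
\item Repeat all data points equally often, and as few times as possible, so that their number is at least $N_0$. This changes neither $p$ nor $\|v\|$, and we continue to call the number $N$. Set $y_i=x_i+\sigma z_i$, with independent standard Gaussian vectors $z_i$.

\item Let $\lambda$ be the law of $\omega=(i,y,e,t)$, where $i$ is a uniform index, $y\sim\mathcal N(x_i,\sigma^2\mathrm{Id})$, and independently $e\sim\mathcal N(0,\mathrm{Id})$ and $t\sim\mu$. Independently of step (1), draw a Poisson process $\Pi$ of intensity $\sigma^2\lambda$.

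\item Output a sample from $G_H$, where
\[
H(w)=\frac\beta N\sum_{i=1}^Nr(w,y_i)+\sum_{(i,y,e,t)\in\Pi}t\,a_{y,e}(w).
\]
\end{enumerate}

When the data move, the first sum changes at speed $\beta$, which is far more than the privacy bound allows. By \eqref{eq:sign}, this change is an average of dipoles. The proof shows that adding a typical dipole has little effect on the probability of any given event, because many independent dipoles are already present.

\begin{theorem}\label{thm:upper}
For $R=1$, the algorithm satisfies Gaussian tangent privacy with bound $60$ at every $p$, and its excess risk is at most $k/\beta+3J\beta\sqrt d$.

Consequently, for all $N,d,R,C$, there is a $C$-Gaussian private algorithm that uses $N+24k^{3/2}$ queries and has excess risk at most
\[
240\,\frac RC\,d^{1/4}\sqrt{k\log_2(4k)}.
\]
\end{theorem}

\begin{proof}
Fix a tangent vector with $\|v\|=1$ and a nonempty set $S\subset W$. Put $\Psi(H)=G_H(S)$ and $q=\E\Psi(H)$, and assume $q\le1/2$. Write $\partial_b\Psi$ for the derivative of $\Psi$ in the direction $b:W\to\R$. The relative effect of one extra dipole is
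\[
g_{y,e}(t)=\frac1q\,\E\,\Psi(H+t\,a_{y,e}).
\]
We also regard $g$ as a function of $\omega=(i,y,e,t)$, and set $D=\|g-1\|_{L^2(\lambda)}$.

\emph{Step 1: one extra dipole has little effect.} For real $|t|\le1/2$ we have $|\log g|\le1$. Let $Z=\sum_{\omega\in\Pi}\log g(\omega)$. The Mecke equation \cite[Theorem 4.1]{lp} states that
\[
\E\sum_{\omega\in\Pi}F(\omega,\Pi)=\sigma^2\int\E F(\omega,\Pi+\delta_\omega)\,\lambda(d\omega).
\]
Together with the formula for exponential moments of a Poisson sum, it gives
\[
\E\Big[\frac{\Psi(H)}qZ\Big]=\sigma^2\int g\log g\,d\lambda,\qquad
\log\E\,e^Z=\sigma^2\int(g-1)\,d\lambda .
\]
The variable $\Psi(H)/q$ is a probability density bounded by $1/q$. By Jensen's inequality, the first quantity is at most $\log(1/q)$ plus the second. Since $g\log g-g+1\ge(g-1)^2/6$ for $0<g\le3$, we obtain
\begin{equation}\label{eq:D}
\sigma D\le\sqrt{6\log(1/q)}.
\end{equation}

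\emph{Step 2: from differences to derivatives.} Let $|a|\le1$, and let $t$ be complex with $|t|\le1$. Then
\[
\Psi(H+ta)=\frac{G_H(\mathbf 1_S\exp(-ta))}{G_H(\exp(-ta))}.
\]
The numerator has modulus at most $\exp(1)\Psi(H)$, and the denominator has real part at least $\exp(-1)\cos1$. Hence $g_{y,e}$ is holomorphic and bounded by $14$ on the unit disc. By Cauchy's estimates, its Taylor polynomial $P$ of degree $J$ is within $14\cdot2^{-J}$ of it on $[-\frac12,\frac12]$. Applying \eqref{eq:riesz} to $T(\theta)=P(\frac12\sin\theta)-1$ gives
\[
|g_{y,e}'(0)|\le2J\,\|g_{y,e}-1\|_{L^2(\mu)}+28J2^{-J}.
\]
Multiply by $\beta$ and take the $L^2$ norm in $(i,y,e)$ to get
\begin{equation}\label{eq:der}
\beta\,\|g'(0)\|_{L^2(\lambda)}\le2\sigma D+21.
\end{equation}

\emph{Step 3: the derivative of $q$.} The data enter $q$ only through the means of Gaussian densities, so $q$ is smooth in the data. Differentiating these densities gives $\dot q=T_1+T_2$, where
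\[
T_1=\E\Big[\Psi(H)\sum_{\omega\in\Pi}s(\omega)\Big],\quad s(\omega)=\frac{\ip{v_i}{y-x_i}}{\sigma^2},\qquad
T_2=\frac1\sigma\sum_{i=1}^N\E\big[\Psi(H)\ip{v_i}{z_i}\big].
\]
Under $\lambda$, the function $s$ has mean zero and $L^2$ norm $1/\sigma$. By the Mecke equation,
\begin{equation}\label{eq:T1}
|T_1|=q\sigma^2\Big|\int(g-1)s\,d\lambda\Big|\le q\,\sigma D .
\end{equation}

Since $\Psi(H)$ is Lipschitz in $z_i$, Gaussian integration by parts gives
\[
T_2=\frac\beta N\sum_{i=1}^N\E\,\partial_{b_i(y_i)}\Psi(H),\qquad b_i(y)=\ip{v_i}{\grad_xr(\cdot,y)} .
\]
Let $T_2'$ be the same expression with $b_i(y_i')$ in place of $b_i(y_i)$, where $y_i'$ is an independent copy of $y_i$. By \eqref{eq:sign}, the Cauchy--Schwarz inequality and \eqref{eq:der},
\begin{equation}\label{eq:T2}
|T_2'|=q\beta\sqrt{\pi/2}\,\Big|\int\ip{v_i}e\,g_{y,e}'(0)\,d\lambda\Big|\le q\sqrt{\pi/2}\,(2\sigma D+21).
\end{equation}

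To compare $T_2$ with $T_2'$, let $H^i$ be $H$ with $z_i$ set to zero. Then $\|H-H^i\|_\infty\le\eta_i:=\beta\sigma|z_i|/N$, and $\eta_i$ is independent of $H^i$. In the formula
\[
\partial_b\Psi(H)=-\sum_{w\in S}\sum_{w'\in W}G_H(w)G_H(w')\,\big(b(w)-b(w')\big),
\]
replacing $H$ by $H^i$ changes each product by a factor between $\exp(-4\eta_i)$ and $\exp(4\eta_i)$. Hence
\[
|\partial_b\Psi(H)-\partial_b\Psi(H^i)|\le2\|b\|_\infty\,(\exp(4\eta_i)-1)\,\Psi(H^i).
\]
Gaussian concentration gives $\E\exp(c|z_i|)\le\exp(c\sqrt d+c^2/2)$ for $c>0$. As $N\ge N_0$, it follows that $\E\exp(4\eta_i)\le1+1/\beta\le2$. In turn,
\[
q\ge\E\exp(-2\eta_i)\;\E\Psi(H^i)\ge2^{-1/2}\,\E\Psi(H^i).
\]
Now $\partial_{b_i(y_i)}\Psi(H^i)$ and $\partial_{b_i(y_i')}\Psi(H^i)$ have the same mean, and $\|b_i\|_\infty\le|v_i|$. Therefore
\begin{equation}\label{eq:T3}
|T_2-T_2'|\le\frac\beta N\sum_i\frac{4\sqrt2\,|v_i|\,q}\beta\le6q .
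\end{equation}

Combining \eqref{eq:D} with \eqref{eq:T1}--\eqref{eq:T3}, and then using \eqref{eq:I}, we find
\[
|\dot q|\le q\big(9\sqrt{\log(1/q)}+33\big)\le60\,I(q).
\]

\emph{Step 4: accuracy.} Write $H=\beta f+\xi$ with $\beta f=\E H$. The dipoles have mean zero, so $|f-r(\cdot,p)|\le\sigma\sqrt d$. The first sum in $H(w)$ is a $(\beta\sigma/\sqrt N)$-Lipschitz function of $(z_1,\dots,z_N)$. Using Gaussian concentration, the symmetry of $\mu$ and \eqref{eq:var}, we get
\[
\log\E\exp(-\xi(w))\le\frac{\beta^2\sigma^2}{2N}+\sigma^2\int(\cosh t-1)\,\mu(dt)\le\frac{\beta^2}2+\frac{\sigma^2}{4J}\le J\beta^2 .
\]
By Lemma \ref{lem:acc}, the excess risk is at most $k/\beta+J\beta+2\sigma\sqrt d\le k/\beta+3J\beta\sqrt d$.

Finally, let $\ell=\log_2(4k)$ and $\beta=(k/(\ell\sqrt d))^{1/2}$. If $\beta<1$, then $k<d^{1/4}\sqrt{k\ell}$ and Example \ref{ex:gibbs} proves the last claim. Otherwise $J\le\ell$, so the excess risk is at most $4d^{1/4}\sqrt{k\ell}$. The expected number of queries exceeds the original $N$ by at most $N_0+\sigma^2\le2N_0\le24k\beta\le24k^{3/2}$. Rescaling completes the proof.
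\end{proof}

\begin{remark}
(a) The privacy guarantee is exact. It has no failure probability and already accounts for the Monte Carlo evaluation of the smoothed risk.

(b) The final step draws one Gibbs sample, for an energy that has $N+O(k^{3/2})$ terms on average. We count queries in the data space and do not claim that this sampling problem is easy.

(c) Suppose the outputs form the unit ball of $\R^n$ and the risk is $L$-Lipschitz in $w$. An $\eta$-net has $k\le n\log(3/\eta)$ for $\eta\le1$ and costs $L\eta$ in accuracy. The excess risk thus grows like $\sqrt n$ rather than $n$, up to logarithms, for nonconvex models.
\end{remark}

\subsection{A query lower bound}

The lower bound uses risks that look radially symmetric from each data point. They reveal the current scores, but not the direction in which the scores change. An algorithm that cannot find this direction must guard against arbitrary small changes of the scores.

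\begin{theorem}\label{thm:lower}
Let $Q\ge2$. Suppose an algorithm uses $Q$ queries and is $C$-stable for every admissible risk. Then for some admissible $r$ and some $p\in\P_N$, its excess risk is at least
\[
c\,\frac RC\,\min\big\{k,\ d_Q^{1/4}\sqrt k,\ \sqrt{Nd_Q}\big\},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Call a positive integer $m$ \emph{allowed} if $m=1$ or
\begin{equation}\label{eq:allowed}
Q\exp\Big(-\frac d{18(m+1)^2}\Big)\le0.01 .
\end{equation}
Let $m$ be allowed, and let $B$ be an integer with $1\le B\le N$ and $3^{mB}\le|W|$. We show that the worst-case excess risk is at least
\begin{equation}\label{eq:claim}
\frac{R\,m\sqrt B}{150\,C}.
\end{equation}
This suffices. Indeed, the largest allowed integer $m_0$ satisfies $\sqrt{d_Q}\lesssim m_0$. Put $k_0=\lfloor\log_3|W|\rfloor$, $m=\min\{m_0,k_0\}$ and $B=\min\{N,\lfloor k_0/m\rfloor\}$. Then
\[
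m\sqrt B\ge\min\big\{k_0,\ \sqrt{m_0k_0/2},\ m_0\sqrt N\big\}.
\]

Let $M=3^m-1$. Fix a surjection from $W$ to $\{1,\dots,M\}^B$ and write it as $w\mapsto(w_1,\dots,w_B)$. Divide the data into $B$ groups of nearly equal sizes $N_b\le2N/B$. Set $h=\sqrt{B/8}\,/C$. Moving one group by $h$ changes $p$ by at most $1/(2C)$ in $\Wass$.

\emph{Step 1: the case $m=1$.} Choose $2B$ points $c_{1,1},c_{1,2},\dots,c_{B,1},c_{B,2}$ in this order on a line, with spacing $h$. Let
\[
r(w,y)=R\max_b\big(h-|y-c_{b,w_b}|\big)_+ .
\]
Put group $b$ at $c_{b,i_b}$, where the $i_b$ are independent and uniform in $\{1,2\}$. The risk of $w$ is $Rh\sum_b(N_b/N)\mathbf 1\{w_b=i_b\}$, and the minimum is zero. Stability gives $\Pr(w_b=i_b)\ge3/8$, which proves \eqref{eq:claim}. From now on we assume \eqref{eq:allowed}.

\emph{Step 2: a random instance.} Partition $\{1,\dots,M\}$ uniformly at random into sets $U_j,V_j$ with $|U_j|=|V_j|=3^j$, for $0\le j<m$. Define two score functions by
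\[
(F,F')=(j,j+1)\ \text{ on }U_j,\qquad(F,F')=(j+1,j)\ \text{ on }V_j,
\]
and let $U=\bigcup_jU_j$. For $j<m$, the set $\{F=j\}$ is $U_j\cup V_{j-1}$, where $V_{-1}=\emptyset$. Given $F$, each element of this set therefore lies in $U$ with probability at least $3/4$.

Draw such a partition independently for each group $b$, with score functions $F_b,F_b'$. Independently draw centers $c_1,\dots,c_B$ from $\mathcal N(0,\rho^2\mathrm{Id})$, where $\rho$ is large. Let $p$ place group $b$ at $c_b$, and define the admissible risk
\[
r(w,y)=\frac R7\max_b\kappa_b(w,y),\qquad\kappa_b(w,y)=\big(hF_b(w_b)-|y-c_b|\big)_+ .
\]
Some output has $F_b(w_b)=0$ for all $b$, and hence has risk zero. Run the algorithm on $(r,p)$, and let $\alpha_b$ be the probability that its output has $F_b(w_b)<m$. The average excess risk is at least
\[
\frac{Rhm}7\sum_b\frac{N_b}N(1-\alpha_b).
\]
So \eqref{eq:claim} will follow from $\alpha_b\le6/7$ for every $b$.

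Fix $b$ and let $S=\{w:w_b\in U\}$, with $U$ taken from the partition of group $b$. The run depends on this partition only through $F_b$. Hence its output lies in $S$ with probability at least $\frac34\alpha_b$.

\emph{Step 3: a hidden neighbor.} Let $u$ be an independent uniform unit vector. Let $p'$ be obtained from $p$ by moving group $b$ to $c_b'=c_b+hu$. Define
\[
\kappa_b'(w,y)=\big(hF_b'(w_b)-|y-c_b'|\big)_+,\qquad
\theta(y)=\min\Big\{1,\Big(\frac{3\ip{y-c_b}u}h-1\Big)_+\Big\}.
\]
Let $\tilde r$ be $r$ with $\kappa_b$ replaced by $(1-\theta)\kappa_b+\theta\kappa_b'$. Since $|\kappa_b-\kappa_b'|\le2h$ and $\theta$ is $(3/h)$-Lipschitz, this combination is $7$-Lipschitz. Thus $\tilde r$ is admissible. Let $\tilde A$ be the map that the algorithm defines for $\tilde r$.

The risks $r$ and $\tilde r$ agree outside the closed set
\[
K=\big\{y:\ \ip{y-c_b}u\ge h/3,\ \ |y-c_b|\le(m+1)h\big\}.
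\]
For a fixed unit vector $n$, one has $\Pr(\ip nu\ge t)\le\exp(-dt^2/2)$ \cite[Lemma 2.2]{ball}. So a point chosen independently of $u$ lies in $K$ with probability at most $\exp(-d/(18(m+1)^2))$. All queries in the run on $(r,p)$ are independent of $u$. By \eqref{eq:allowed}, they all avoid $K$ with probability at least $0.99$. In that case the run on $(\tilde r,p)$ with the same random seed is identical. Therefore
\begin{equation}\label{eq:one}
\E\,(\tilde Ap)(S)\ge\tfrac34\alpha_b-0.01 .
\end{equation}

Now consider, for group $b$, the substitution
\[
(c_b,\ u,\ U_j,\ V_j)\longmapsto(c_b+hu,\ -u,\ V_j,\ U_j).
\]
It exchanges $\kappa_b$ with $\kappa_b'$ and $\theta$ with $1-\theta$, so it leaves $\tilde r$ unchanged. It exchanges $p$ with $p'$, and $S$ with its complement. For large $\rho$ it changes the probability of every event by at most $0.01$. Thus \eqref{eq:one} also gives
\[
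\E\,(\tilde Ap')(W\setminus S)\ge\tfrac34\alpha_b-0.02 .
\]
By stability, $(\tilde Ap)(S)+(\tilde Ap')(W\setminus S)\le5/4$. We conclude that $\frac32\alpha_b\le1.28$, and so $\alpha_b\le6/7$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} and Examples \ref{ex:gibbs} and \ref{ex:input} together prove \eqref{eq:main}.

\begin{remark}\label{rem:lower}
(a) Step 1 does not use the limit on queries. Every $C$-stable algorithm therefore has worst-case excess risk $\gtrsim R\sqrt k/C$ when $N\ge k$.

(b) The $L^\infty$ form of tangent privacy in \cite{ying} permits no improvement on the Gibbs rate when $N\ge k$. Use the instance of Step 1 with $B=k_0$ and $h=B/(16C)$. Its data distributions are within $h$ of one another, so their output probabilities differ by a factor of at most $\exp(B/16)$. By Hoeffding's inequality, the probability that $w_b=i_b$ for at most $B/4$ groups is at most $\exp(B/16-B/8)$. The excess risk is thus $\gtrsim Rk/C$. This is why we work with the Gaussian norm.
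\end{remark}

\subsection{Unlimited queries}

We now show that Theorem \ref{thm:lower} reflects the cost of exploring the risk.

\begin{theorem}\label{thm:free}
Let $N$ and $d$ be arbitrary, and let the admissible risk be known completely.
\begin{enumerate}
\item[(a)] There is a $C$-Gaussian private algorithm with excess risk $\lesssim Rk^{2/3}/C$.
\item[(b)] There is a $C$-stable algorithm with excess risk at most $R\sqrt{2k}/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R=1$, and identify the data with $x=(x_1,\dots,x_N)/\sqrt N\in\R^{Nd}$. The functions $f_w(x)=r(w,p)$ are $1$-Lipschitz. Both algorithms below are invariant under reordering the data, so it suffices to prove privacy in the Euclidean distance.

(a) We use the Lasry--Lions regularization \cite{ll,aa}. For a $1$-Lipschitz function $f$ and $\tau>0$, the function
\[
x\mapsto\sup_z\inf_y\Big\{f(y)+\frac{|y-z|^2}{4\tau}-\frac{|z-x|^2}{2\tau}\Big\}
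\]
is $1$-Lipschitz, is within $\tau$ of $f$, and has a $(1/\tau)$-Lipschitz gradient. Take $\beta=k^{1/3}$ and $\tau=\beta^2$, and apply a small radial mollifier. This yields smooth functions $\tilde f_w$ with
\[
|\tilde f_w-f_w|\le2\beta^2,\qquad|\grad\tilde f_w|\le1,\qquad\|\grad^2\tilde f_w\|\le\beta^{-2}.
\]
Draw a standard Gaussian vector $z$, and sample from $G_H$ with
\[
H(w)=\beta\tilde f_w(x)+\beta\ip z{\grad\tilde f_w(x)}.
\]
By Lemma \ref{lem:acc}, the excess risk is at most $k/\beta+\beta/2+4\beta^2\le6k^{2/3}$.

Define $\Psi$ and $q$ as before, let $|v|=1$, and write $\partial_w$ for the derivative in $H(w)$. Differentiating in $x$ and integrating by parts in $z$ gives
\[
\dot q=\E\big[\ip vz\Psi(H)\big]+\beta^2\sum_{w,w'}\ip{\grad^2\tilde f_w\,v}{\grad\tilde f_{w'}}\;\E\,\partial_w\partial_{w'}\Psi(H).
\]
Since $0\le\Psi\le1$ has mean $q$, the first term is at most $I(q)$ in absolute value; the extreme case is the indicator of a half-space. For $G=G_H$ and $s\in W$,
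\[
\partial_w\partial_{w'}G(s)=G(s)\big[(\delta_{ws}-G(w))(\delta_{w's}-G(w'))-G(w)(\delta_{ww'}-G(w'))\big].
\]
Hence $\sum_{w,w'}|\partial_w\partial_{w'}\Psi|\le6\Psi$. For $q\le1/2$, we get $|\dot q|\le I(q)+6q\le9I(q)$.

(b) Let $\beta=\sqrt{2k}$. For a law $\nu$ of a pair $(w,Y)\in W\times\R^{Nd}$, let $\bar\nu$ be the marginal of $w$ and $m=\E_\nu Y$. Minimize
\[
\mathcal J_x(\nu)=\E_\nu\big[\beta f_w(Y)+\tfrac12|Y-x|^2\big]+\tfrac12|m-x|^2+\sum_w\bar\nu(w)\log\bar\nu(w),
\]
and output $w\sim\bar\nu$. A minimizer exists by lower semicontinuity, since sublevel sets have bounded second moments. Comparison with a point mass gives
\[
\beta\,\E_\nu f_w(x)-\beta^2/2-k\le\mathcal J_x(\nu)\le\beta\min_wf_w(x),
\]
so the excess risk is at most $\sqrt{2k}$.

Let $\nu,\nu'$ be minimizers at $x,x'$. The entropy term forces their marginals to be positive, and first-order optimality gives
\[
\mathcal J_x(\nu')-\mathcal J_x(\nu)\ge\KL(\bar\nu'\|\bar\nu)+\tfrac12|m-m'|^2.
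\]
Add this to its counterpart at $x'$ and apply Pinsker's inequality:
\[
\|\bar\nu-\bar\nu'\|_1^2\le2\ip{m-m'}{x-x'}-|m-m'|^2\le|x-x'|^2 .
\]
Thus $\bar\nu$ is unique, and the algorithm is $1$-stable.
\end{proof}

\begin{remark}
(a) For stability and $N\ge k$, Theorem \ref{thm:free}(b) matches Remark \ref{rem:lower}(a). In that case the dependence on $d$ in Theorem \ref{thm:lower} is due entirely to the limit on queries.

(b) The case $N=1$ is a statement about ordinary differential privacy. Consider mechanisms that see only a statistic $x\in\R^d$ and must be $(\eps,\delta)$-private for all pairs with $|x-x'|\le\Delta$, where $0<\delta\le\eps\le1/8$. The task is to select among $e^k$ scores that are $1$-Lipschitz in $x$. By Theorem \ref{thm:lower} and Remark \ref{rem:notions}(b), $Q$ queries force an error of order
\[
\frac\Delta\eps\min\big\{k,\ \sqrt{d/\log Q}\big\}.
\]
Up to logarithms, no efficient black-box method beats the better of the exponential and Gaussian mechanisms. Yet Theorem \ref{thm:free}(a) achieves $O(\Delta k^{2/3}\sqrt{\log(1/\delta)}/\eps)$. For fixed $\eps,\delta$, large $k$ and $d\ge k^4$, this accuracy needs $\exp(\Omega(d/k^2))$ queries, which is superpolynomial in both $d$ and the number of candidates.
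\end{remark}

\section{Discussion}\label{sec:disc}

For black-box risks, the price of Wasserstein-2 privacy has three regimes. Up to logarithms, entropic regularization is optimal when $d\ge k^2$, input perturbation is optimal when $N\le k/\sqrt d$, and the Poisson perturbation is optimal otherwise. Three questions remain open.
\begin{itemize}
\item Can the factor $\sqrt{\log k}$ be removed from Theorem \ref{thm:upper}, and what is the exact dependence on $Q$?
\item With unlimited queries and arbitrary dimension, the exponent of $k$ under Gaussian privacy lies between $1/2$ and $2/3$. What is its value?
\item Does the guarantee of Theorem \ref{thm:upper} survive when the exact Gibbs sample is replaced by a Markov chain that has not mixed?
\end{itemize}

\end{document}
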